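\documentclass{acmart}
\usepackage[shortlabels]{enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Op}[1]{\mathtt{#1}}
\newcommand{\XX}{\Op{X}}
\newcommand{\UU}{\mathrel{\Op{U}}}
\newcommand{\FF}{\Op{F}}
\newcommand{\GG}{\Op{G}}
\newcommand{\ooo}{\Op{ooo}}
\newcommand{\loss}{\Op{loss}}
\newcommand{\cor}{\Op{cor}}
\newcommand{\st}{\Op{st}}
\newcommand{\ev}{\mathsf{ev}}
\newcommand{\crit}{\mathsf{crit}}
\newcommand{\FO}{\mathrm{FO}^2}
\newcommand{\DA}{\mathbf{DA}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Fam}{\mathcal{F}}

\begin{document}

\title{Monitoring over Boundedly Many Randomly Noisy Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A trace over finitely many atoms is sent along several independent copies of a channel that loses, stutters, reorders or corrupts states at random, at known rates. We ask when the verdict on the sent trace can be recovered, with high probability, from a number of channels that does not depend on its length. For every combination of the four mutations and every $\omega$-regular property, we show that this is possible exactly when the property is \emph{almost immune}: there is a bound on the number of single faults that can change the verdict on any one trace. The criterion is decidable and does not depend on the rates. For LTL properties and channels that lose or reorder but do not corrupt, it holds exactly when the good and the bad prefixes are definable in two-variable first-order logic. For channels that lose but do not corrupt, the two-variable characterization holds for all properties, regular or not.
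\end{abstract}

\maketitle

\section{Introduction}

A runtime monitor reads the finite trace a system has produced so far and reports whether that trace settles a given property \cite{bls}. When the trace arrives over an unreliable channel, the monitor reads one trace and has to report on another. Kauffman, Havelund and Fischmeister \cite{khf} asked what can be monitored in these circumstances. They modeled the channel by four mutations (loss, stutter, reordering and corruption) and called a property \emph{immune} to a mutation if the mutation never changes its verdict. Ferguson, Logan and Standefer \cite{fls} built the logic EDMon around the same mutations. They also showed, by example, that two noisy copies of a trace can support conclusions that neither supports alone. That observation is our starting point.

Immunity is a severe demand, which even $p\UU q$ fails to meet. Losing one state turns its bad prefix $\emptyset\{q\}$ into the good prefix $\{q\}$, and turns its good prefix $\{q\}\emptyset$ into the bad prefix $\emptyset$. Against an adversary, more copies of the same channel are no help, since every copy may be mutated in the same way. The usual reason for adding channels, though, is that they are expected to fail independently. Independence does not make the problem go away: with a fixed number of channels and a fixed rate of noise, a fixed proportion of the states in a long trace is hit on all channels at once. So the trace itself cannot in general be recovered, and we are left with two questions:
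\begin{itemize}
\item For which properties can the \emph{verdict} be recovered from a fixed number of independent channels, however long the system runs?
\item How does the answer depend on the kind of noise and on its amount?
\end{itemize}
This paper answers both questions for $\omega$-regular properties and identically distributed channels. The answer is a relaxation of immunity in which `no fault changes the verdict' becomes `boundedly many faults change the verdict'. The kind of noise determines which properties can be monitored. The amount of noise affects only the number of channels.

\subsection{Comparison With Prior Work}

The closest work is \cite{khf,fls}, whose mutations and verdicts we use. In both, noise is a relation and carries no probabilities. The same is true of the optimal monitors for lossy streams in \cite{kpd} and of the monitors for time-stamped, out-of-order streams in \cite{bkz}. State estimation \cite{rvse} is probabilistic, but relies on a probabilistic model of the monitored system. We assume nothing about the trace that is sent.

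Recovering a whole word from independent lossy copies is the trace reconstruction problem \cite{bkkm}. Quasipolynomially many copies suffice \cite{bvw}, and a recent preprint gives a superpolynomial lower bound \cite{openai}. Constantly many copies suffice when the word is drawn from a suitable code \cite{bls2}, or when it is random and is only to be approximated \cite{cp}. Ferreira Pinto and Harms \cite{fh} study how to tell words that have certain properties from words that are far from having them. A monitor gets no such gap, since one state can decide a verdict. We know of no earlier characterization of the properties that can be decided, on every input, from boundedly many noisy copies, even for loss alone.

Several of our methods have precedents. Adding noise to data and extrapolating back to zero noise is the simulation-extrapolation method of Cook and Stefanski \cite{simex}. Our work lies in making its error uniform over all traces, which we do with a cluster expansion of the kind used in statistical mechanics \cite{kp}. Our use of factorization forests follows Pin and Weil \cite{pw}. Sensitivity is a classical source of lower bounds for noisy computation \cite{gg}, and defects hidden in periodic words are a standard source of lower bounds for trace reconstruction \cite{hl}. Lemma~\ref{lem:regular} combines the majority rule of \cite{gnstw} with the finiteness argument of \cite{epr}.

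\subsection{Contributions}

Throughout, there are finitely many atoms, and the channels are independent and identically distributed. The monitor knows the rates of noise and sees only the received words. We prove the following, where $n$ bounds the length of the sent trace.
\begin{itemize}
\item For every combination of the four mutations, at any positive rates, an $\omega$-regular property can be monitored with boundedly many channels iff it is almost immune. This is decidable. When it holds, $O(\log(1/\delta))$ channels give error probability $\delta$. When it fails, $\Omega(\log n/\log\log n)$ channels are needed (Theorem~\ref{thm:main}).
\item If there is no reordering, the monitor for an almost immune $\omega$-regular property can be a probabilistic finite-state device that, with probability $1-\delta$, is correct at \emph{every} moment of an infinite run (Theorem~\ref{thm:online}).
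\item For LTL, the fifteen combinations of mutations give exactly three classes of properties. Loss and reordering give the same class, that of the properties whose good and bad prefixes are definable in two-variable logic (Theorem~\ref{thm:ltl}).
\item If there is loss and no corruption, the two-variable characterization holds for arbitrary properties (Theorem~\ref{thm:all}).
\item If there is loss and no reordering, every $\omega$-regular property outside the two-variable class needs $\Omega(\sqrt n)$ channels. The exponent cannot be raised in general (Theorems~\ref{thm:sqrt} and~\ref{thm:tight}).
\end{itemize}

\section{Channels and Monitors}

In this section we put probabilities on the mutations of \cite{khf,fls}, define almost immunity, and describe its structure.

\subsection{Preliminaries}

Fix a finite nonempty set $S$ of atoms and let $\Sigma=2^S$. We call members of $\Sigma$ states or letters. The empty word is $\varepsilon$, the length of $s$ is $|s|$, and $s_n$ is the prefix of $s$ of length $n$. A \emph{property} is a set $P\subseteq\Sigma^\omega$. Its verdict $\ev_P(s)$ on $s\in\Sigma^*$ is $\top$ if every infinite extension of $s$ is in $P$, is $\bot$ if none is, and is $?$ otherwise. In the first two cases $s$ is a \emph{good} or a \emph{bad} prefix, and the verdict persists when $s$ is extended. For an LTL formula $A$ we write $\ev_A$.

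It costs nothing to be a little more general. A \emph{classifier} is a function $f:\Sigma^*\to V$ with $V$ finite, and its \emph{fibers} are the languages $f^{-1}(v)$. It is \emph{regular} if its fibers are. If $P$ is $\omega$-regular, and in particular if it is defined in LTL, then $\ev_P$ is regular and an automaton for it can be computed \cite{bls}. The \emph{syntactic morphism} $h:\Sigma^*\to M$ of $f$ is the quotient map that identifies $u$ and $v$ iff $f(\alpha u\beta)=f(\alpha v\beta)$ for all words $\alpha,\beta$. The monoid $M$ is finite when $f$ is regular.

\subsection{Random Mutations}

Each atomic mutation is a set of rewriting rules, in which $a$ and $b$ range over $\Sigma$:
\[
\loss:\ a\mapsto\varepsilon\qquad
\st:\ a\mapsto aa\qquad
\ooo:\ ab\mapsto ba\qquad
\cor:\ a\mapsto b\ \ (b\neq a).
\]
Let $\mu$ be a nonempty subset of $\{\loss,\st,\ooo,\cor\}$. A \emph{fault} $\theta$ of a word $s$ is a rule from $\mu$ together with an occurrence of its left side in $s$. It \emph{touches} the letters of that occurrence, and $\theta s$ is the result of applying it. We write $s\to\theta s$, and we write $\to^*$ for the reflexive transitive closure of $\to$. A language is \emph{$\mu$-closed} if it is closed under $\to$.

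A \emph{$\mu$-channel} assigns a positive rate to each member of $\mu$, and thereby a rate $\lambda(\theta)$ to each fault. Let $(X_t)_{t\geq0}$ be the continuous-time Markov chain on $\Sigma^*$ in which each fault of the current word occurs at its rate. When $X_0=s$ is sent, $X_1$ is received. The words that can be received are exactly the $y$ with $s\to^*y$. So, reading $\mu$ as the union of its members, a $\mu$-channel is a probability distribution over the outcomes of the EDMon mutation $\mu^*$.

If $\ooo\notin\mu$, each sent state independently yields a random word, and the received word is the concatenation of these. In particular, a $\{\loss\}$-channel of rate $\lambda$ drops each state independently with probability $1-e^{-\lambda}$, which can be any number in $(0,1)$.

We fix $\Lambda\geq1$ that bounds the total rate of the faults whose occurrence starts at any one position. The total rate of all faults of a word of length $n$ is a number $R(n)$ that depends only on $n$, and
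\[
R(n)\leq\Lambda n,\qquad |R(n+1)-R(n)|\leq\Lambda.
\]
The length of $X_t$ is dominated by a linear birth process, so the chain does not explode.

\subsection{Monitoring on Many Channels}

A \emph{$k$-channel monitor} is a possibly randomized map from $(\Sigma^*)^k$ to $V$. It is applied to the words received when the same $s$ is sent along $k$ independent copies of a fixed $\mu$-channel. It may depend on the channel and need not be computable. It is not given $|s|$, sequence numbers or time stamps.

Let $k_f(n)$ be the least $k\geq1$ for which some $k$-channel monitor returns $f(s)$ with probability at least $2/3$ for every $s$ with $|s|\leq n$, or $\infty$ if there is no such $k$. We say that $f$ is \emph{boundedly monitorable} if a single monitor does this for all $s\in\Sigma^*$. Constants in asymptotic notation may depend on $f$ and on the channel.

A fault $\theta$ of $s$ is \emph{critical} if $f(\theta s)\neq f(s)$. Let $\crit_f(n)$ be the largest number of critical faults in a word of length at most $n$. True-false immunity in the sense of \cite{khf,fls} says that $\crit_f$ is identically zero. We call $f$ \emph{almost immune to $\mu$} if $\crit_f$ is bounded. Clearly $f$ is almost immune to $\mu$ iff it is almost immune to each member of $\mu$. We apply all of these terms to a property by applying them to its verdict function.

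\subsection{Understanding Almost Immunity}

We use Simon's factorization forest theorem \cite{simon}. It says that for every morphism $h$ from $\Sigma^*$ to a finite monoid there is an $H$ such that every nonempty word labels the root of a tree of height at most $H$ of the following kind. Leaves are labeled by letters. Each inner node has at least two children and is labeled by the concatenation of their labels. If a node has three or more children, their labels all have the same idempotent image under $h$.

\begin{lemma}\label{lem:structure}
For a regular classifier $f$ with syntactic morphism $h$, the following are equivalent.
\begin{enumerate}[(1)]
\item $f$ is almost immune to $\mu$.
\item Whenever $h(u)=e$ is idempotent and $u\to^*v$, we have $e\,h(v)\,e=e$.
\item Every fiber of $f$ is a finite union of products $L_0a_1L_1\cdots a_rL_r$, where the $a_i$ are letters and the $L_i$ are $\mu$-closed languages.
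\end{enumerate}
If these fail, there are words $x\to x'$ such that $h(x)=e$ is idempotent and $e\,h(x')\,e\neq e$, and words $\alpha,\beta$ such that
\begin{equation}\label{eq:pump}
f(\alpha x^ix'x^j\beta)\neq f(\alpha x^{i+j+1}\beta)\qquad\text{for all }i,j\geq0.
\end{equation}
In that case $\crit_f(n)=\Omega(n)$.
\end{lemma}
\begin{proof}
Suppose (2) fails for $u$ and $v$. Since $e\,h(u)\,e=e$, some step $w\to w'$ in a derivation of $v$ from $u$ has $e\,h(w)\,e=e$ and $e':=e\,h(w')\,e\neq e$. Put $x=uwu$ and $x'=uw'u$. Then $h(x)=e$ and $h(x^ix'x^j)=e'$ for all $i,j\geq0$. Since $h$ is syntactic, some $\alpha,\beta$ separate $e$ from $e'$, which gives \eqref{eq:pump}. So $\alpha x^N\beta$ has at least $N$ critical faults. This proves the final claims and shows that (1) implies (2).

Now assume (2). We claim that a word $s$ with a tree of height at most $H$ has a factorization $s=u_0a_1u_1\cdots a_ru_r$, with $r\leq2^H$ and $u_0=u_r=\varepsilon$, such that
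\[
h(v_0a_1v_1\cdots a_rv_r)=h(s)\qquad\text{whenever }u_i\to^*v_i\text{ for all }i.
\]
A leaf is a single $a_1$. At an inner node, factorize the first and last children inductively, and let everything between them be one new $u_i$. If there are two children, this $u_i$ is empty and has no faults. Otherwise $u_i$ and the two outer children all have the same idempotent image, and (2) applies. This proves the claim. For $s=\varepsilon$ we take $r=0$.

For a word $u$, put $I(u)=\{h(v):u\to^*v\}$ and $L(u)=\{w:I(w)\subseteq I(u)\}$. The language $L(u)$ is $\mu$-closed and contains $u$, and there are only finitely many such languages. By the claim, $h$ is constant on $L(u_0)a_1\cdots a_rL(u_r)$. Hence this product contains $s$ and lies in one fiber. Since $r$ is bounded, (3) follows.

Finally, assume (3), and let $K$ be the largest $r$ that occurs. Then every word has a factorization $s=u_0a_1u_1\cdots a_ru_r$ with $r\leq K$ such that
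\begin{equation}\label{eq:anchor}
f(v_0a_1v_1\cdots a_rv_r)=f(s)\qquad\text{whenever }u_i\to^*v_i\text{ for all }i.
\end{equation}
A critical fault must touch some $a_i$, and at most $|\Sigma|+3$ faults touch a given letter. This gives (1).
\end{proof}

We call the positions of $a_1,\dots,a_r$ in \eqref{eq:anchor} the \emph{anchors} of $s$. Any amount of noise is harmless as long as it misses them. So when the rates are low enough, one channel will do. At higher rates the anchors are likely to be hit, and the value of $f$ on the received word may be wrong far more often than it is right. A majority vote among the channels then fails, and a different monitor is needed.

\section{Almost Immunity and Redundancy}

We now show that almost immunity is the exact condition for bounded monitorability of a regular classifier. We first prove that it is necessary, then develop the two tools that make it sufficient, and then put the pieces together.

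\subsection{Hiding a Fault}

If a word has very many critical faults, some of them occur on all channels at once, and a monitor cannot tell whether one of these was already present in what was sent. The next lemma makes this precise. It does not assume regularity.

\begin{lemma}\label{lem:lower}
For every $\mu$-channel there is a constant $c$ such that, for every classifier $f$, if $k_f(n+1)\leq k$ then $\crit_f(n)\leq(ck)^k$.
\end{lemma}
\begin{proof}
Words of length at most one have boundedly many faults, so let $2\leq|s|\leq n$. Call an occurrence of a two-letter factor of $s$ a \emph{cell}. Every fault lies in a cell, and each cell contains boundedly many faults and overlaps at most two other cells. So we can choose critical faults $\theta_1,\dots,\theta_N$ in pairwise disjoint cells $x_1,\dots,x_N$, with $N$ at least a fixed fraction of the number of critical faults of $s$. It suffices to bound $N$, which we may assume is positive. Let $\theta_i$ turn $x_i$ into $x_i'$, so that $1\leq|x_i'|\leq3$. Write $\lambda_i=\lambda(\theta_i)$, let $\lambda$ be the least rate of the channel, and put $\eta=1/(200k\Lambda)$.

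A run of the chain on $[0,1]$ is specified by its sequence of faults and their times. With respect to counting measure on sequences and Lebesgue measure on times, its density is the product of the rates of its faults multiplied by $\exp(-\int_0^1R(|X_t|)\,dt)$. A nonempty factor stays intact until a fault touches it, so we can define two events.
\begin{itemize}
\item For runs from $\theta_is$, let $U_i$ say that no fault touches $x_i'$ before time $\eta$.
\item For runs from $s$, let $E_i$ say that the first fault to touch $x_i$ is $\theta_i$, and that it occurs before time $\eta$.
\end{itemize}
The faults touching $x_i'$ have total rate at most $4\Lambda$, so $\PP_{\theta_is}(U_i)\geq1-4\Lambda\eta$.

Given a run in $U_i$ and a time $t\in(0,\eta)$, form the run from $s$ that has the same faults at the same times and also has $\theta_i$ at time $t$. Before $t$, the two runs differ only in that one has $x_i$ where the other has $x_i'$. After $t$ they coincide. The new run is in $E_i$, and it determines both the old run and $t$. Its density is at least $\lambda_ie^{-\Lambda\eta}$ times that of the old run, because the lengths differ by at most one, for a time less than $\eta$. Integrating gives, for every word $y$,
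\begin{equation}\label{eq:switch}
\PP_s(E_i,\,X_1=y)\ \geq\ \lambda_i\eta\,e^{-\Lambda\eta}\,\PP_{\theta_is}(U_i,\,X_1=y).
\end{equation}

The chain from $s$ can be generated using independent exponential clocks of rates $\lambda_1,\dots,\lambda_N$. Clock $i$ triggers $\theta_i$ if $x_i$ is still untouched when it rings, and is ignored otherwise. All other transitions use other clocks. The event $E_i$ requires clock $i$ to ring before $\eta$. Hence $\PP_s(E_i)\leq\lambda_i\eta$, and $\PP_s(E_i\cap E_j)\leq\lambda_i\lambda_j\eta^2$ for $i\neq j$.

Now take $k$ independent runs from $s$ and put
\[
Z=\frac1N\sum_{i=1}^N(\lambda_i\eta)^{-k}\,\mathbf 1[\text{all $k$ runs are in }E_i].
\]
By the bounds just given, $\EE_sZ^2\leq1+(\lambda\eta)^{-k}/N$. Take a $k$-channel monitor that works for words of length at most $n+1$. Let $b\in[0,1]$ be the probability, given the $k$ received words, that it returns something other than $f(s)$. Then $\EE_sb^2\leq\EE_sb\leq1/3$, while $\EE_{\theta_is}b\geq2/3$ for each $i$. Applying \eqref{eq:switch} on each channel,
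\[
\EE_s[bZ]\ \geq\ e^{-k\Lambda\eta}\,(2/3-4k\Lambda\eta)\ >\ 0.64.
\]
By the Cauchy--Schwarz inequality, $0.64^2\leq\frac13\bigl(1+(\lambda\eta)^{-k}/N\bigr)$. Therefore $N\leq5(200k\Lambda/\lambda)^k$.
\end{proof}

\subsection{Undoing the Noise}

For $s\in\Sigma^*$ and $v\in V$, define
\[
\varphi_{s,v}(t)=\PP_s\bigl(f(X_t)=v\bigr).
\]
The monitor wants to know $\varphi_{s,v}(0)$, which is $1$ if $f(s)=v$ and $0$ otherwise. It can estimate $\varphi_{s,v}(t)$ for any $t\geq1$ by adding noise of its own to what it receives. We will show that these values determine the value at $0$ in a way that is uniform in $s$. The main step is the following bound, in which the length of $s$ does not appear.

\begin{lemma}\label{lem:smooth}
Let $f$ be regular and almost immune to $\mu$. There is a constant $C$ such that every $\varphi_{s,v}$ is infinitely differentiable and $|\varphi_{s,v}^{(m)}(t)|\leq C^m\,m!$ for all $m\geq0$ and $t\geq0$.
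\end{lemma}
\begin{proof}
Let $K$ be as in \eqref{eq:anchor}, put $C=24\Lambda(K+1)$, and let $g$ be the indicator function of $f^{-1}(v)$. We work with finite real linear combinations of words. We extend $g$ linearly and concatenation bilinearly, and write $\|\cdot\|$ for the sum of the absolute values of the coefficients. Let $Q$ be the linear map with
\[
Qs=\sum_{\theta\text{ a fault of }s}\lambda(\theta)\,(\theta s-s),
\]
and put $g_m(s)=g(Q^ms)$. Thus $g_{m+1}$ is the result of applying the generator of the chain to $g_m$. We will prove that
\begin{equation}\label{eq:gm}
|g_m(s)|\leq C^m\,m!\qquad\text{for all $m$ and $s$.}
\end{equation}
This suffices. Since $g_m$ and $g_{m+1}$ are then bounded and the chain does not explode, Dynkin's formula gives $\EE_sg_m(X_t)=g_m(s)+\int_0^t\EE_sg_{m+1}(X_u)\,du$ for every $m$. Hence $\varphi_{s,v}^{(m)}(t)=\EE_sg_m(X_t)$.

\smallskip\noindent\emph{Histories.} A \emph{history} of length $m$ on $s$ is a sequence of $m$ steps. Each step selects a fault $\theta$ of the current word and either applies it, with weight $\lambda(\theta)$, or declines it, with weight $-\lambda(\theta)$. The \emph{value} of a history is its final word multiplied by the product of its weights. So $Q^ms$ is the sum of the values of all histories of length $m$ on $s$.

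At the start of a history, place a wall between each two consecutive letters. The walls divide the current word into compartments, which may become empty. Whenever a step selects a swap of letters in different compartments, remove all walls between those letters, whether the swap is applied or declined. Every fault is then applied inside one compartment. Call a history on a nonempty word $u$ \emph{connected} if no wall is left at its end. Let $\kappa_d(u)$ be $1/d!$ times the sum of the values of the connected histories of length $d$ on $u$. We need three facts.
\begin{enumerate}[(i)]
\item $\kappa_d(u)=0$ if $|u|>d+1$, and $\kappa_0(a)=a$ for a letter $a$. Indeed, in a connected history the number of nonempty compartments goes from $|u|$ to at most one, and each step lowers it by at most one.
\item For $d\geq1$, the coefficients of $\kappa_d(u)$ sum to zero. Indeed, switching the last step between applying and declining preserves connectedness and reverses the sign of the weight.
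\item $\|\kappa_d(u)\|\leq(8\Lambda)^d$. Indeed, after $i$ steps the word has length at most $|u|+i$. So for $|u|\leq d+1$,
\[
\|\kappa_d(u)\|\leq\frac1{d!}\prod_{i=0}^{d-1}2\Lambda(|u|+i)\leq(2\Lambda)^d\binom{2d}{d}\leq(8\Lambda)^d.
\]
\end{enumerate}

\smallskip\noindent\emph{The expansion.} The walls that survive a history on a nonempty word $s$ determine a factorization $s=w_1\cdots w_j$. No selected fault straddles a surviving wall. So the histories that yield this factorization are exactly the interleavings of connected histories on $w_1,\dots,w_j$. Histories of lengths $d_1,\dots,d_j$ with sum $m$ have $m!/(d_1!\cdots d_j!)$ interleavings, and the value of each is the concatenation of their values. By (i), a factor with $d_i=0$ is a single unchanged letter. Therefore
\[
\frac{Q^ms}{m!}=\sum_{\Fam}s[\Fam].
\]
Here $\Fam$ ranges over the families of pairwise disjoint nonempty intervals of positions of $s$, labeled by positive integers that sum to $m$. The term $s[\Fam]$ is obtained from $s$ by replacing the factor $u$ on each interval by $\kappa_d(u)$, where $d$ is the label of the interval. The formula also holds, trivially, for $s=\varepsilon$.

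\smallskip\noindent\emph{Cancellation.} Put $W_m=\sup_s\sum_{\Fam}|g(s[\Fam])|$, where the labels of $\Fam$ sum to $m$. We show by induction that $W_m\leq C^m$, which gives \eqref{eq:gm}. Clearly $W_0\leq1$. Let $m\geq1$, and fix $s$ and its anchors.

Suppose no interval of $\Fam$ contains an anchor. By \eqref{eq:anchor}, $g$ takes the value $g(s)$ on every word occurring in $s[\Fam]$. By (ii), the coefficients of $s[\Fam]$ sum to zero. So $g(s[\Fam])=0$.

Thus every family that contributes has an interval $I$, with some label $d$, that contains an anchor. By (i), $I$ has length at most $d+1$. For given $d$ there are at most $K(d+1)(d+2)/2\leq K3^d$ such intervals. Fix $I$ and $d$, let $u$ be the factor on $I$, and expand $\kappa_d(u)$ as a combination of words. Substituting one of these words for $u$ turns $s$ into a word $s'$. The remaining intervals of $\Fam$ form a family on $s'$ whose labels sum to $m-d$, and distinct $\Fam$ give distinct families. By (iii), the families containing $I$ with label $d$ therefore contribute at most $(8\Lambda)^dW_{m-d}$ in total. Hence
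\[
W_m\leq K\sum_{d=1}^m(24\Lambda)^d\,W_{m-d}\leq C^m\,K\sum_{d\geq1}(K+1)^{-d}\leq C^m.\qedhere
\]
\end{proof}

The second tool is an elementary form of analytic continuation.

\begin{lemma}\label{lem:extra}
For all $C,\epsilon>0$ there are times $\tau_1,\dots,\tau_J\geq0$ and reals $c_1,\dots,c_J$ such that
\[
\Bigl|\varphi(0)-\sum_{j=1}^Jc_j\,\varphi(1+\tau_j)\Bigr|\leq\epsilon
\]
for every infinitely differentiable $\varphi:[0,\infty)\to\mathbb R$ with $|\varphi^{(m)}|\leq C^m\,m!$ for all $m$.
\end{lemma}
\begin{proof}
Fix $C$. Call $t\geq0$ \emph{accessible} if the statement holds for every $\epsilon$ with $\varphi(t)$ in place of $\varphi(0)$. Every $t\geq1$ is accessible. Put $\Delta=1/(4C)$, and suppose that $t\geq0$ and that every point of $[t+\Delta,t+2\Delta]$ is accessible. Choose $m$ distinct nodes in that interval. The value at $t$ of the polynomial of degree less than $m$ that interpolates $\varphi$ at these nodes is a fixed linear combination of the values of $\varphi$ at the nodes. By the Lagrange remainder formula, it differs from $\varphi(t)$ by at most $C^m(2\Delta)^m=2^{-m}$. Taking $m$ large, and then approximating the value at each node closely enough, shows that $t$ is accessible. By induction on $i$, every $t\geq\max(0,1-i\Delta)$ is accessible. So $0$ is accessible.
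\end{proof}

\subsection{The Dichotomy}

\begin{theorem}\label{thm:main}
Let $f$ be a regular classifier, for instance the verdict function of an $\omega$-regular property, and fix any $\mu$-channel.
\begin{enumerate}[(a)]
\item If $f$ is almost immune to $\mu$, then for every $\delta\in(0,1/2)$ there is a monitor with $O(\log(1/\delta))$ channels that, for every $s\in\Sigma^*$, returns $f(s)$ with probability at least $1-\delta$.
\item If $f$ is not almost immune to $\mu$, then $k_f(n)=\Omega(\log n/\log\log n)$.
\end{enumerate}
So $f$ is boundedly monitorable iff it is almost immune to $\mu$. This is decidable from $\mu$ and an automaton for $f$.
\end{theorem}
\begin{proof}
For (a), take $C$ from Lemma~\ref{lem:smooth}, and take the $\tau_j$ and $c_j$ from Lemma~\ref{lem:extra} with $\epsilon=1/4$. Put $B=1+\sum_j|c_j|$. For each of its $k$ channels and each $j$, the monitor runs the chain for a further time $\tau_j$ from the received word, using fresh randomness, and evaluates $f$ on the result. Let $\hat\varphi_{j,v}$ be the fraction of channels on which the $j$th result has value $v$. The monitor returns a $v$ that maximizes the score $\sum_jc_j\hat\varphi_{j,v}$.

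By the Markov property, $\hat\varphi_{j,v}$ is an average of $k$ independent indicators with mean $\varphi_{s,v}(1+\tau_j)$. Suppose all these averages are within $1/(5B)$ of their means. Then the score of each $v$ is within $1/4+1/5<1/2$ of $\varphi_{s,v}(0)$, so the monitor returns $f(s)$. By Hoeffding's inequality, the supposition fails with probability at most $2J|V|\exp(-2k/(25B^2))$. Neither $J$ nor $B$ depends on $s$, so (a) follows.

For (b), Lemma~\ref{lem:structure} gives $\crit_f(n)=\Omega(n)$, and we apply Lemma~\ref{lem:lower}.

Finally, by Lemma~\ref{lem:structure}, almost immunity fails iff there are a rule $u\mapsto u'$ of $\mu$ and elements $y,z\in M$ such that $e=y\,h(u)\,z$ is idempotent and $e\,y\,h(u')\,z\,e\neq e$. This is a finite check.
\end{proof}

As a statement about all channels, (b) is sharp up to the factor $\log\log n$. On a $\{\cor\}$-channel the sent letter is strictly the likeliest letter at each position, so a plurality vote among $O(\log n)$ channels recovers the whole word.

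Part (a) concerns one moment at a time, and a monitor that errs with small probability at each moment might still be certain to err eventually. Without reordering, we can rule this out. In that case it makes sense to send an infinite trace $\sigma$. On each channel each state of $\sigma$ independently yields a random word, and what has been received after $n$ steps is the concatenation of the first $n$ of these words.

\begin{theorem}\label{thm:online}
Fix a $\mu$-channel with $\ooo\notin\mu$, and let $P$ be $\omega$-regular and almost immune to $\mu$. For every $\delta\in(0,1/2)$ there is a probabilistic finite-state monitor with $O(\log(1/\delta))$ channels such that, for every $\sigma\in\Sigma^\omega$,
\[
\PP\bigl(\text{for all $n$, the output after $n$ steps is }\ev_P(\sigma_n)\bigr)\geq1-\delta.
\]
\end{theorem}
\begin{proof}
We implement the previous monitor as follows. For each channel $i$ and each $j$, keep a copy of a deterministic automaton for $\ev_P$. When a letter arrives on channel $i$, run the chain from that letter for time $\tau_j$ and feed the resulting word to copy $(i,j)$. Each copy is then a probabilistic finite automaton, and the scores are functions of the current states of the copies. Since letters evolve independently, the word fed to copy $(i,j)$ in the first $n$ steps is distributed as $X_{1+\tau_j}$ started from $\sigma_n$.

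Fix $j$ and $v\in\{\top,\bot\}$. Since the verdict $v$ persists, copy $(i,j)$ shows $v$ exactly from some random step $N_i\in\mathbb N\cup\{\infty\}$ onward. The $N_i$ are independent, with common distribution function $n\mapsto\varphi_{\sigma_n,v}(1+\tau_j)$. As a function of $n$, $\hat\varphi_{j,v}$ is their empirical distribution function. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} says that these two functions differ somewhere by more than $\epsilon$ with probability at most $2e^{-2k\epsilon^2}$. Take $\epsilon=1/(10B)$. The deviation for the verdict $?$ is at most the sum of the deviations for $\top$ and $\bot$. So, except with probability $4Je^{-2k\epsilon^2}$, all averages are within $1/(5B)$ of their means at all steps, and the output is always correct.
\end{proof}

In particular, with probability at least $1-\delta$ this monitor raises no false alarm, misses no violation, and reports each verdict at the same step as a monitor on a perfect channel.

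\section{Which Properties Can Be Monitored?}

We now identify the almost immune properties in logical terms, and then look more closely at lossy channels.

\subsection{Relationship With Two-Variable Logic}

Let $\FO$ be first-order logic over finite words with letter predicates, the order $<$, equality, and only two variables, which may be reused. It has the expressive power of temporal logic with just the operators `at some later position' and `at some earlier position' \cite{evw}. We call a classifier \emph{two-variable} if all of its fibers are definable in $\FO$. For $\ev_P$, this says that the good prefixes and the bad prefixes of $P$ are both definable in $\FO$.

An element $y$ of a monoid $M$ is a \emph{factor} of $e$ if $e\in MyM$. The class $\DA$ consists of the finite monoids in which $eze=e$ whenever $e$ is idempotent and $z$ is a product of factors of $e$. It is closed under submonoids, quotients and finite products. Th\'erien and Wilke \cite{tw} proved that a language is definable in $\FO$ iff its syntactic monoid is in $\DA$; see \cite{dgk} for this formulation. The syntactic monoid of a classifier embeds in the product of those of its fibers and maps onto each of them. So a classifier is two-variable iff its syntactic monoid is in $\DA$.

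\begin{lemma}\label{lem:da}
A regular classifier that is almost immune to $\loss$ is two-variable. A two-variable classifier is almost immune to $\{\loss,\st,\ooo\}$.
\end{lemma}
\begin{proof}
We use condition (2) of Lemma~\ref{lem:structure}. For the first claim, let $e$ be idempotent and let $z=h(v_1\cdots v_m)$, where $h(x_iv_iy_i)=e$ for each $i$. The word $x_1v_1y_1\cdots x_mv_my_m$ has image $e$, and losses turn it into $v_1\cdots v_m$. So $eze=e$.

For the second claim, let $h(u)=e$ be idempotent and let $u\to^*v$ without corruption. Every letter of $v$ occurs in $u$, so $h(v)$ is a product of factors of $e$. Hence $e\,h(v)\,e=e$.
\end{proof}

\begin{theorem}\label{thm:ltl}
Let $A$ be an LTL formula, and fix any $\mu$-channel.
\begin{enumerate}[(a)]
\item If $\cor\in\mu$, then $A$ is boundedly monitorable iff there is an $H$ such that $\ev_A(s)=\ev_A(s_H)$ whenever $|s|\geq H$.
\item If $\cor\notin\mu$ and $\mu$ contains $\loss$ or $\ooo$, then $A$ is boundedly monitorable iff $\ev_A$ is two-variable.
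\item If $\mu=\{\st\}$, then $A$ is boundedly monitorable iff each fiber of $\ev_A$ is a finite union of products $L_0a_1L_1\cdots a_rL_r$ in which each $L_i$ is closed under repeating a letter.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $f=\ev_A$. By Theorem~\ref{thm:main}, it suffices to characterize almost immunity. Part (c) is then an instance of Lemma~\ref{lem:structure}.

For (a), if such an $H$ exists then every critical fault touches one of the first $H$ letters, so $f$ is almost immune. Conversely, let $f$ be almost immune to $\cor$. By Ramsey's theorem there is an $H$ such that every word of length $H$ has a nonempty factor with idempotent image. Suppose $|s|\geq H$ and $f(s)\neq f(s_H)$. By persistence, $f(s_H)={?}$ and $f(s)\neq{?}$. Write $s=\alpha u\gamma$, where $\alpha u$ is a prefix of $s_H$, $u\neq\varepsilon$, and $h(u)$ is idempotent. Choose $N\geq1$ and $\gamma'$ with $|\gamma\gamma'|=|u^N|$. Corruptions turn $u^N$ into $\gamma\gamma'$, so $h(u\gamma\gamma'u)=h(u)$ by Lemma~\ref{lem:structure}. Then $f(s\gamma'u)=f(\alpha u)={?}$, which contradicts the persistence of $f(s)$.

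For (b), by Lemma~\ref{lem:da} it remains to show that if $f$ is almost immune to $\ooo$ then it is almost immune to $\loss$. We use the aperiodicity of LTL (see \cite{dg}): there is an $N\geq1$ such that $\alpha w^N\sigma$ and $\alpha w^{N+1}\sigma$ agree on $A$ for all finite $\alpha,w$ and infinite $\sigma$. It follows that $h(w^N)=h(w^{N+1})$ for all $w$.

Suppose $f$ is almost immune to $\ooo$ but not to $\loss$. By Lemma~\ref{lem:structure}, there is a word $x$ with idempotent image $e$, and a word $x'$ obtained from $x$ by deleting one letter $a$, such that $e\,h(x')\,e\neq e$. Let $y$ and $y'$ be the results of sorting the letters of $x^{N+1}$ and of $x'x^N$ according to a fixed order on $\Sigma$. They differ only in the length of their block of $a$'s, which is at least $N$ in both. So $h(y)=h(y')$. Swaps turn $x^{N+1}$ into $y$, so $e\,h(y)\,e=e$, and hence $h(xy'x)=e$. Swaps also turn $xy'x$ into $xx'x^{N+1}$. So $e=e\,h(xx'x^{N+1})\,e=e\,h(x')\,e$, a contradiction.
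\end{proof}

\noindent\textit{Examples:} The class in (a) is contained in the class in (b), which is contained in the class in (c). With atoms $p$ and $q$, the following formulas show that both inclusions are strict and that the last class does not exhaust LTL.
\begin{itemize}
\item $\XX p$ is boundedly monitorable on every channel.
\item $p\UU q$ is boundedly monitorable exactly on the channels without corruption. Its good prefixes are defined by $\exists x\,(q(x)\wedge\forall y<x\ p(y))$ and its bad prefixes by $\exists x\,(\neg p(x)\wedge\forall y\leq x\ \neg q(y))$. The formulas $\FF^{\geq m}p$ studied in \cite{fls}, which say that $p$ holds at least $m$ times, are boundedly monitorable on the same channels.
\item $\GG(p\to(p\UU q))$ is immune to $\st$. It is boundedly monitorable only when $\mu=\{\st\}$. Indeed, $(\{p\}\{q\}\emptyset)^N$ has verdict $?$, and it becomes a bad prefix if any one $\{q\}$ is lost, corrupted to $\emptyset$, or swapped with its successor.
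\item $\GG(p\to\XX q)$ is boundedly monitorable on no channel. The same faults of the same words are critical, and so is repeating any $\{p\}$.
\end{itemize}

\subsection{Arbitrary Properties}

Monitors may compute whatever they like, so one might expect some non-regular properties to be boundedly monitorable. On lossy channels, none has a non-regular verdict function.

\begin{lemma}\label{lem:regular}
Let $f$ be any classifier and let $\mu=\{\loss\}$. If $\crit_f$ is bounded, then $f$ is regular. If it is unbounded, then $\crit_f(n)\geq\sqrt n$ for infinitely many $n$.
\end{lemma}
\begin{proof}
Suppose $\crit_f\leq b$. Let $\mathcal C$ be the set of all classifiers with values in $V$ that obey this bound. If $g\in\mathcal C$ and $|s|>2b$, then $g(s)$ is the value of $g$ on a strict majority of the $|s|$ one-letter deletions from $s$. By induction on length, members of $\mathcal C$ are determined by their values on words of length at most $2b$. So $\mathcal C$ is finite. For every word $\alpha$, the classifier $s\mapsto f(\alpha s)$ belongs to $\mathcal C$. By the Myhill--Nerode theorem, $f$ is regular.

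Now suppose $\crit_f$ is unbounded. We identify a loss with the position it deletes. Given $m\geq1$, let $s$ be a shortest word with at least $m$ critical positions. Let $D$ be a set of $m$ of them, and put $n=|s|\geq m$. Suppose some position $j$ is critical neither in $s$ nor in any of the $m$ words obtained by deleting one member of $D$. Then all members of $D$ remain critical after $j$ is deleted, which contradicts the choice of $s$. So there is no such $j$. Each of the $m$ shorter words has at most $m-1$ critical positions, and $m\leq\crit_f(n)$. Therefore $n\leq\crit_f(n)+m(m-1)\leq\crit_f(n)^2$.
\end{proof}

\begin{theorem}\label{thm:all}
Fix a $\mu$-channel with $\loss\in\mu$ and $\cor\notin\mu$. An arbitrary classifier $f$ is boundedly monitorable iff it is two-variable. If it is not two-variable, then for some $c>0$ we have $k_f(n)\geq c\log n/\log\log n$ for infinitely many $n$.
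\end{theorem}
\begin{proof}
A two-variable classifier is regular, so it is boundedly monitorable by Lemma~\ref{lem:da} and Theorem~\ref{thm:main}. Suppose $f$ is not two-variable. By Lemmas~\ref{lem:regular} and~\ref{lem:da}, it is not almost immune to $\loss$. So $\crit_f(n)\geq\sqrt n$ for infinitely many $n$, and Lemma~\ref{lem:lower} gives the bound.
\end{proof}

\subsection{The Price of Loss}

The lower bound of Theorem~\ref{thm:main} hides a fault at an unknown position. A lossy channel also blurs positions, and this hides a fault much more effectively.

\begin{theorem}\label{thm:sqrt}
Fix a $\mu$-channel with $\loss\in\mu$ and $\ooo\notin\mu$. If $f$ is regular and not two-variable, then $k_f(n)=\Omega(\sqrt n)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:da}, $f$ is not almost immune to $\loss$. Take $\alpha,\beta,x,x'$ as in \eqref{eq:pump}, with $x'$ obtained from $x$ by one loss. Put $N=2r+1$, $s=\alpha x^N\beta$ and $s'=\alpha x^rx'x^r\beta$. It suffices to show that telling $s$ from $s'$ takes $\Omega(\sqrt r)$ channels.

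Let $\xi>0$ be the probability that a letter yields the empty word. Any word $y$ is at least $\xi$ times as likely to be received from $x$ as from $x'$. So the likelihood ratio $\ell(y)=\PP_{x'}(X_1=y)/\PP_x(X_1=y)$ lies in $[0,1/\xi]$. Let $Y_1,\dots,Y_N$ be the words yielded on one channel by the $N$ blocks between $\alpha$ and $\beta$. We give the monitor the words yielded by $\alpha$ and $\beta$, together with the list $Z_1,\dots,Z_m$ of the nonempty $Y_i$. This data determines the received word. Its likelihood ratio under $s'$ against $s$ is $L=\EE_s[\ell(Y_{r+1})\mid m,Z_1,\dots,Z_m]$.

We bound the variance of $L$ under $s$. Let $\rho\in(0,1)$ be the probability that $x$ yields a nonempty word, and let $b_r$ be the mass function of the binomial distribution with parameters $r$ and $\rho$. Then $m$ has mass function $b_N$. Given $m$, the $Z_j$ are independent and identically distributed, and they are independent of the set of indices of the nonempty blocks, which is uniformly distributed. Hence
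\[
L=\Bigl(1-\frac mN\Bigr)\ell(\varepsilon)+\sum_{j=1}^m\pi_{m,j}\,\ell(Z_j),
\qquad\text{where}\quad
\pi_{m,j}=\frac{\rho\,b_r(j-1)\,b_r(m-j)}{b_N(m)}
\]
is the probability, given $m$, that the middle block is the $j$th nonempty one. Note that $\sum_j\pi_{m,j}=m/N\leq1$. Conditioning on $m$ gives
\[
\xi^2\,\Var L\ \leq\ \Var(m/N)+\EE\sum_j\pi_{m,j}^2\ \leq\ \frac1N+\sum_{m=1}^N\max_j\,b_r(j-1)\,b_r(m-j).
\]
Since $b_r$ is log-concave, each maximum is attained at $j-1=\lfloor(m-1)/2\rfloor$. So the last sum is at most $2\max_ib_r(i)=O(r^{-1/2})$, and $\Var L=O(r^{-1/2})$.

On $k$ independent channels, the likelihood ratio has variance $(1+\Var L)^k-1$. The total variation distance between the data under $s$ and under $s'$ is at most half the square root of this. A correct monitor needs that distance to be at least $1/3$, which forces $k=\Omega(\sqrt r)$.
\end{proof}

The exponent $1/2$ is the best that holds for all such classifiers and channels.

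\begin{theorem}\label{thm:tight}
Let $S=\{p\}$ and $f=\ev_A$, where $A=\GG(p\leftrightarrow\XX\neg p)$. On a $\{\loss\}$-channel that drops each state with probability $\xi\leq1/4$, we have $k_f(n)=\Omega(\sqrt n)$ and $k_f(n)=O(\sqrt n\log n)$.
\end{theorem}
\begin{proof}
Identify the two states with $\pm1$. The verdict is $\bot$ if two consecutive states are equal, and $?$ otherwise. Every interior position of an alternating word is critical, so the lower bound follows from Lemma~\ref{lem:da} and Theorem~\ref{thm:sqrt}.

For the upper bound, consider the classifier that returns the last letter of a word, or reports that the word is empty. It is regular and almost immune, so $O(1)$ channels determine it with probability $0.9$. If the word is empty, the monitor returns $?$. Otherwise it appends to each of the other received words an independently simulated lossy copy of the infinite alternating sequence that begins with the opposite of the last letter. So we may assume that an infinite sequence $x_1x_2\cdots$ is sent, that $D=\{i:x_i=x_{i+1}\}$ is contained in $[1,n]$, and that the task is to decide whether $D$ is empty.

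Let $n\geq36$, $\rho=1-\xi$ and $\gamma=\rho/(1+\xi)$. Fix $c\in\{1,\dots,n\}$ and put $\psi(j)=e^{-|j-c|/\sqrt n}$. From a received sequence $Y_1Y_2\cdots$, form the statistic
\[
T_c=\sum_{j\geq1}\psi(j)\,(Y_jY_{j+1}+\gamma).
\]
Let $d_j$ be the distance, in the sent sequence, between the $j$th and $(j+1)$st surviving letters. The $d_j$ are independent, with $\PP(d_j=d)=\rho\xi^{d-1}$ and $\EE(-1)^{d_j}=-\gamma$. Write $T_c=T'+T''$, where
\[
T'=\sum_j\psi(j)\bigl((-1)^{d_j}+\gamma\bigr),\qquad T''=\sum_j\psi(j)\bigl(Y_jY_{j+1}-(-1)^{d_j}\bigr).
\]
Then $T'$ has mean $0$ and variance $O(\sqrt n)$, and $T''=0$ if $D$ is empty.

Let $B_i$ be the number of survivors among the first $i$ letters. Put $\omega_i=\EE\,\psi(1+B_{i-1})$ and $w=\sum_{i\in D}\omega_i$. Summing over the possible pairs of consecutive survivors,
\[
\EE T_c=\EE T''=\rho^2\sum_{i\geq1}\sum_{d\geq1}\omega_i\,\xi^{d-1}\bigl(x_ix_{i+d}-(-1)^d\bigr).
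\]
The terms with $d=1$ contribute $2\rho^2w$, and the other terms with odd $d$ are nonnegative. For even $d$, the bracket is at least $-2$, and it vanishes unless $D$ contains some $i'\in[i,i+d-1]$. In that case $\omega_i\leq e^{(d-1)/\sqrt n}\omega_{i'}$, and each $i'$ serves at most $d$ values of $i$. Since $\xi e^{1/\sqrt n}\leq0.3$,
\[
\EE T_c\ \geq\ 2\rho^2w\Bigl(1-\sum_{d\text{ even}}d\,(0.3)^{d-1}\Bigr)\ \geq\ w/4.
\]

The $j$th term of $T''$ vanishes unless $j=B_i$ for some $i\in D$, so $|T''|\leq2\sum_{i\in D}\psi(B_i)$. For $i\leq n$, Hoeffding's lemma gives $\EE\,e^{2|B_i-\rho i|/\sqrt n}=O(1)$, so $\psi(B_i)$ has $L^2$ norm $O(\psi(\rho i))$. Jensen's inequality gives $\omega_i\geq\psi(\rho i)\,e^{-1/2-1/\sqrt n}$. Hence $T''$ has $L^2$ norm $O(w)$, and $\Var T_c=O(\sqrt n+w^2)$. Moreover, if $i\in D$ and $c=\lceil\rho i\rceil$, then $w\geq\omega_i\geq e^{-5/6}>2/5$.

Now test whether the average of $T_c$ over a batch of $O(\sqrt n)$ channels exceeds $1/20$. By Chebyshev's inequality, for a large enough constant the test passes with probability at most $0.1$ if $D$ is empty, and with probability at least $0.9$ if $c=\lceil\rho i\rceil$ for some $i\in D$. A majority over $O(\log n)$ batches reduces both error probabilities to $1/(10n)$. The monitor uses the same batches for all $c$, and returns $\bot$ iff the majority passes for some $c$. Its total error probability is at most $0.2$.
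\end{proof}

\section{Conclusion}

For $\omega$-regular properties, moving from one adversarial channel to boundedly many independent random ones replaces immunity by almost immunity. This gives the author of a specification a test that can be run before any rates are measured. It also says what extra channels can and cannot achieve: under loss and reordering, a fixed number of them suffices for $p\UU q$, and no fixed number suffices for $\GG(p\to\XX q)$.

We leave two questions open. The first is quantitative. The constant in Theorem~\ref{thm:main}(a) passes through factorization forests and repeated extrapolation, and we have made no attempt to keep it small. The second concerns channels of different kinds, as in the example of \cite{fls}. Our characterizations assume identically distributed channels, and mixing kinds can do more. The formula of Theorem~\ref{thm:tight} is almost immune neither to $\st$ nor to $\cor$. Yet one $\{\st\}$-channel reveals the number of maximal blocks of equal states, one $\{\cor\}$-channel reveals the length, and the verdict is $\bot$ exactly when these two numbers differ. It would be good to have a criterion that covers such combinations.

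\begin{thebibliography}{99}

\bibitem{bkz} D.~Basin, F.~Klaedtke and E.~Z\u{a}linescu. Runtime verification over out-of-order streams. arXiv:1909.11593, 2019.

\bibitem{bkkm} T.~Batu, S.~Kannan, S.~Khanna and A.~McGregor. Reconstructing strings from random traces. In \emph{SODA}, 2004.

\bibitem{bls} A.~Bauer, M.~Leucker and C.~Schallhart. Runtime verification for LTL and TLTL. \emph{ACM Transactions on Software Engineering and Methodology} 20(4), 2011.

\bibitem{bls2} J.~Brakensiek, R.~Li and B.~Spang. Coded trace reconstruction in a constant number of traces. arXiv:1908.03996, 2019.

\bibitem{bvw} A.~Burudgunte, P.~Valiant and H.~Wang. Quasipolynomial trace reconstruction. arXiv:2607.04073, 2026.

\bibitem{cp} Z.~Chase and Y.~Peres. Approximate trace reconstruction of random strings from a constant number of traces. arXiv:2107.06454, 2021.

\bibitem{simex} J.~R.~Cook and L.~A.~Stefanski. Simulation-extrapolation estimation in parametric measurement error models. \emph{Journal of the American Statistical Association} 89, 1994.

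\bibitem{dg} V.~Diekert and P.~Gastin. First-order definable languages. In \emph{Logic and Automata: History and Perspectives}. Amsterdam University Press, 2008.

\bibitem{dgk} V.~Diekert, P.~Gastin and M.~Kufleitner. A survey on small fragments of first-order logic over finite words. \emph{International Journal of Foundations of Computer Science} 19(3), 2008.

\bibitem{epr} A.~Ehrenfeucht, R.~Parikh and G.~Rozenberg. Pumping lemmas for regular sets. \emph{SIAM Journal on Computing} 10(3), 1981.

\bibitem{evw} K.~Etessami, M.~Y.~Vardi and T.~Wilke. First-order logic with two variables and unary temporal logic. \emph{Information and Computation} 179(2), 2002.

\bibitem{fls} T.~M.~Ferguson, S.~A.~Logan and S.~Standefer. A formal framework for noisy runtime verification. arXiv:2609.10462, 2026.

\bibitem{fh} R.~Ferreira Pinto Jr.\ and N.~Harms. Distribution testing under the parity trace. arXiv:2304.01374, 2023.

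\bibitem{gg} P.~G\'acs and A.~G\'al. Lower bounds for the complexity of reliable Boolean circuits with noisy gates. \emph{IEEE Transactions on Information Theory} 40(2), 1994.

\bibitem{gnstw} P.~Gopalan, N.~Nisan, R.~A.~Servedio, K.~Talwar and A.~Wigderson. Smooth Boolean functions are easy: efficient algorithms for low-sensitivity functions. In \emph{ITCS}, 2016.

\bibitem{hl} N.~Holden and R.~Lyons. Lower bounds for trace reconstruction. \emph{Annals of Applied Probability} 30(2), 2020.

\bibitem{khf} S.~Kauffman, K.~Havelund and S.~Fischmeister. What can we monitor over unreliable channels? \emph{International Journal on Software Tools for Technology Transfer} 23, 2021.

\bibitem{kp} R.~Koteck\'y and D.~Preiss. Cluster expansion for abstract polymer models. \emph{Communications in Mathematical Physics} 103, 1986.

\bibitem{kpd} P.~Kushwaha, R.~Purandare and M.~B.~Dwyer. Optimal runtime verification of finite state properties over lossy event streams. arXiv:2004.04214, 2020.

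\bibitem{massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18(3), 1990.

\bibitem{openai} OpenAI. Quantitative lower bounds for trace reconstruction. Preprint, github.com/openai/math, 2026.

\bibitem{pw} J.-\'E.~Pin and P.~Weil. Polynomial closure and unambiguous product. \emph{Theory of Computing Systems} 30, 1997.

\bibitem{simon} I.~Simon. Factorization forests of finite height. \emph{Theoretical Computer Science} 72(1), 1990.

\bibitem{rvse} S.~D.~Stoller, E.~Bartocci, J.~Seyster, R.~Grosu, K.~Havelund, S.~A.~Smolka and E.~Zadok. Runtime verification with state estimation. In \emph{RV}, 2011.

\bibitem{tw} D.~Th\'erien and T.~Wilke. Over words, two variables are as powerful as one quantifier alternation. In \emph{STOC}, 1998.

\end{thebibliography}

\end{document}
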